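# How much noise can be removed from a Kronecker sum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one Gaussian $n\times m$ matrix $X=Z_1A^{1/2}+B^{1/2}Z_2$, where $\Theta=A^{-1}$ is sparse and the noise covariance $B$ is unknown and unrestricted. We ask how much of the noise can be removed when estimating $\Theta$. The answer is its $m$ strongest directions. For every spectrum of $B$, we bound the minimax Frobenius risk from above and below by one explicit formula, evaluated at $(1-\delta)m$ and at $(1+\delta)m$ directions. When $n\le(1-\delta)m$, ignorance of $B$ costs only a constant factor. When $n\gg m$, noise of any strength is harmless if its rank is below $(1-\delta)m$, and this fails once the rank exceeds $m$ by a constant factor. The estimators add further noise to $X$ until its right singular vectors look uniformly distributed.

## 1 Introduction

Measurement errors in repeated trials are often correlated across the trials. Rudelson and Zhou [12] and Zhou, Park and Shedden [16] model such data by

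$$X=X_0+W=Z_1A^{1/2}+B^{1/2}Z_2\in\mathbb R^{n\times m}.\tag{1}$$

The signal $X_0$ has independent rows, the noise $W$ has independent columns, and $\operatorname{vec}(X)$ has covariance $A\otimes I_n+I_m\otimes B$. Throughout, $Z_1,Z_2$ are independent standard Gaussian matrices.

In [16], $\Theta=A^{-1}$ is estimated from the corrected Gram matrix $X^TX/n-\hat\tau_BI$, where $\hat\tau_B$ estimates $\operatorname{tr}(B)/n$. The authors point out that the noise cannot be taken out of $X$ directly, as it could be by decorrelation in a Kronecker product model. Their correction removes the bias caused by $W$ and leaves its variance. Their theorem restricts the trace and the effective rank of $B$, and its error bound grows with $\|B\|_2$. We determine how much of this variance is avoidable.

**Effective sample sizes.** Let $s_1\ge\dots\ge s_n\ge1$ be the eigenvalues of $I+B$. Define

$$N_k=\sum_{i\le k}\frac1{s_i^{2}}+\frac{(n-k)^2}{\sum_{i>k}s_i^2}\quad(0\le k<n),\qquad N_k=\sum_{i\le n}\frac1{s_i^{2}}\quad(k\ge n).\tag{2}$$

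By Cauchy–Schwarz, $N_k$ is nondecreasing in $k$. Since the $s_i$ are ordered,

$$N_k\le n^2\Big/\sum_{i>k}s_i^2\qquad(k<n).\tag{3}$$

For well-conditioned $A$, the off-diagonal entries of the corrected Gram matrix have variance of order $1/N_0$. An oracle who knows $B$ can give its $i$th eigendirection the weight $s_i^{-2}$ and reduce the variance to order $1/N_n$. The ratio $N_n/N_0$ is unbounded, even for $B$ of rank one. The number $N_k$ describes a weaker oracle, who weights the $k$ noisiest directions individually and gives all others a common weight.

We show that a statistician who knows nothing about $B$ does as well as the oracle with $k=(1-\delta)m$, and no better than the oracle with $k=(1+\delta)m$.

## 2 Models and methods

Fix $\kappa\ge2$ and $0<\delta\le1/2$. Put $N_-=N_{\lfloor(1-\delta)m\rfloor}$ and $N_+=N_{\lceil(1+\delta)m\rceil}$. Let $\mathcal A_d$ be the class of symmetric matrices $A$ satisfying:

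- **(A1)** $\operatorname{tr}A=m$, the identifiability condition of [16].
- **(A2)** $\kappa^{-1}I\preceq A\preceq\kappa I$, and each column of $A^{-1}$ has at most $d$ nonzero entries.

We assume nothing about $B\succeq0$. The data are *wide* if $n\le(1-\delta/2)m$, and *tall* otherwise.

A *candidate* is a matrix $A'$ with $0\preceq A'\preceq\kappa^2I$ and $\operatorname{tr}A'=m$. Let $\omega=\kappa^2/\epsilon$, where $\epsilon=\epsilon(\kappa,\delta)$ is a small constant. Draw one more independent standard Gaussian matrix $\tilde Z$, and set

$$X(A')=X+\tilde Z(\omega I-A')^{1/2},\qquad G(A')=X(A')^TX(A').$$

If $A'=A$, the columns of $X(A')$ are i.i.d. $N(0,B+\omega I)$. The eigenvectors of $G(A)$ are therefore uniformly distributed, whatever $B$ is. We look for a candidate that appears to have this property.

For a symmetric $m\times m$ matrix $M$, write

$$M^\circ=M-\frac{\operatorname{tr}M}{m}I,\qquad \|M\|_\sharp=\max_{\emptyset\ne J\subseteq[m]}\frac{\|M_{JJ}\|_2}{\sqrt{|J|}}.$$

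For $G=G(A')$, let $G^+$ be the pseudoinverse, $\Pi$ the projection onto the range, and $P_y$ the spectral projection for the eigenvalues at most $y$. Define

$$\mathcal T(A')=\max_y\|P_y^\circ\|_\sharp+\mathbf 1_{\rm wide}\,\frac{\sqrt m\,|(G^+)^\circ|_{\max}}{\|G^+\|_F}.$$

**Algorithm 1.** Choose $\hat A\in\mathcal A_d$ with $\mathcal T(\hat A)\le\inf_{\mathcal A_d}\mathcal T+1/m$. Return $\hat\Theta=\hat A^{-1}$.

### 2.1 A polynomial-time method

Algorithm 1 uses no information about $B$, but it searches over graphs. The next method is efficient and has one tuning parameter $N$. Let $K,K'$ be large constants, and put $\bar\theta=K\omega\sqrt{m/N}$ and $\bar\lambda=\bar\theta\sqrt{\log m/m}$.

**Algorithm 2.**

**(1)** For wide data, let $a$ be the least integer power of $2$ exceeding $K\operatorname{tr}(G(I)^+)/m$, and set $\Phi(A')=G(A')^++a\Pi(A')$. For tall data, set

$$\Phi(A')=-(G(A')-zI)^{-1},\qquad z=n\bar\theta\big(\lfloor\lambda_{\min}(G(I))/(n\bar\theta)\rfloor-2\big).$$

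**(2)** Let $J$ be diagonal with trace zero and entries $\pm1$, apart from one zero if $m$ is odd. Set

$$\hat g=\frac{\langle\Phi(I-J)-\Phi(I),J\rangle}{\|J\|_F^2},\qquad\hat\Gamma(A')=A'+\frac{\Phi(A')^\circ}{\hat g}.$$

**(3)** Starting from $A'=I$, repeat the following two steps $\lceil\log_2m\rceil+1$ times.

- Let $\tilde\Theta$ minimize $\langle\hat\Gamma(A'),\Theta'\rangle-\log\det\Theta'+K'\bar\lambda|\Theta'|_1$ subject to $\kappa^{-1}I\preceq\Theta'\preceq\kappa I$ and $\|\Theta'\|_1\le\kappa\sqrt d$.
- Keep the $md$ entries of $\tilde\Theta$ of largest magnitude on or above the diagonal, and their mirror images. Round them to multiples of $1/m$, clip the eigenvalues to $[\kappa^{-1},\kappa]$, invert, and rescale to trace $m$. This is the new $A'$.

Return the last $\tilde\Theta$, or $I$ if some step is undefined.

### 2.2 Notation and organization

The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|M\|_1$ is the largest $\ell_1$ norm of a column. The entrywise norms are $|M|_1$ and $|M|_{\max}$. For symmetric $M$ we have $|M|_{\max}\le\sqrt2\|M\|_\sharp$, and $M\mapsto M^\circ$ at most doubles each of these norms. We write $\operatorname{sym}M=(M+M^T)/2$. Lipschitz constants refer to the Frobenius norm.

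Constants $c,C$ depend only on $(\kappa,\delta)$, and $m\ge m_0(\kappa,\delta)$ throughout. In the proofs, $c,C$ do not depend on $\epsilon$, while $C_\epsilon$ may.

Section 3 states the theorems and derives them from one proposition and two lemmas. These are proved in Section 4. Section 5 concludes.

## 3 Theoretical properties

**Theorem 3.1.** For every $A\in\mathcal A_d$ and $B\succeq0$, with probability at least $1-m^{-2}$, Algorithm 1 satisfies

$$\frac1m\|\hat\Theta-\Theta\|_F^2\le C\,\frac{d\log m}{N_-\wedge m}.$$

The denominator can be replaced by $N_-$ if

$$d^3\log^2m\le cm\quad\text{and}\quad\log n\le m.\tag{4}$$

**Theorem 3.2.** Let $2\le d\le m/128$, and fix any spectrum for $B$. For every estimator $\hat\Theta$, possibly randomized, there are $A\in\mathcal A_d$ and $B$ with this spectrum such that, with probability at least $1/2$,

$$\frac1m\|\hat\Theta-\Theta\|_F^2\ge c\min\Big\{1,\frac{d\log(m/d)}{N_+}\Big\}.$$

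**Theorem 3.3.** Let $A\in\mathcal A_d$, $B\succeq0$ and $0<N\le N_-\wedge m$. With probability at least $1-m^{-2}$, Algorithm 2 satisfies $m^{-1}\|\tilde\Theta-\Theta\|_F^2\le Cd\log m/N$.

**Remark 3.4.** If $n\le(1-\delta)m$, then $N_-=N_+=N_n$ for every $B$. For larger $n$, the two sample sizes differ in order only if the spectrum falls steeply near index $m$.

To see this, put $k=\lfloor(1-\delta)m\rfloor$ and $k'=n\wedge\lceil(1+2\delta)m\rceil$, and suppose $s_k\le Ls_{k'}$. Then $\sum_{k<i\le k'}s_i^{-2}\le L^2N_-$. If $k'<n$, the denominators in (2) for $N_-$ and $N_+$ are within a factor $CL^2$. Hence $N_+\le CL^2N_-$.

Since $N_-\le n$, the cap at $m$ in Theorems 3.1 and 3.3 is immaterial when $n=O(m)$.

Below, minimax rates refer to the loss $m^{-1}\|\hat\Theta-\Theta\|_F^2$, in probability.

**Corollary 3.5.** Let $2\le d\le\sqrt m$.

**(a) A threshold at rank $m$.** Assume (4). Let $B$ range over $b$ times the projections of rank $r\le n/2$. Uniformly in $b\ge0$, the minimax rate is

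$$1\wedge\frac{d\log m}{n}\quad\text{if }r\le(1-\delta)m,\qquad 1\wedge\frac{d\log m}{n}\Big(1+\frac{rb^2}{n}\Big)\quad\text{if }r\ge(1+2\delta)m.$$

**(b) Noise of given power.** Let $B$ range over all matrices $B\succeq0$ with $\operatorname{tr}(B)/n\le\tau$, where $\tau\ge1$. The minimax rate is

$$1\wedge\frac{\tau^2d\log m}{n\wedge m},$$

and Algorithm 2 attains it.

In (b), additional rows stop helping at $n=m$. This is entirely a cost of not knowing $B$, because $N_n\ge n/(1+\tau)^2$ by Jensen's inequality.

### 3.1 The main ingredients

Rotating $X$ and $\tilde Z$ on the left changes no $G(A')$, so we take $B$ diagonal with decreasing entries. Put $S=B+\omega I$ and $D=A-A'$. The rows of $X(A')$ are independent with laws $N(0,S_{ii}I+D)$. Also $\operatorname{tr}D=0$ and $\|D\|_2\le\epsilon\omega$.

We now define a scale $\theta$ and a function $\Psi$ of $G=G(A')$ that responds almost linearly to $D$. Here $K_0,K_1$ are large constants and $K_2>K_1$ is any constant.

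*Wide data.* Let $\nu=\operatorname{tr}S^{-2}$, $\beta=\operatorname{tr}S^{-1}$ and $\theta=\theta_0=\sqrt{m/\nu}$. Note that $\theta_0\ge\omega$. Set

$$\Psi=\frac{m^2}{\nu}(G^++a\Pi),\qquad K_1\le am^2/\beta\le K_2.\tag{5}$$

*Tall data.* Let $r=\lfloor(1-3\delta/4)m\rfloor$, $\zeta=\sum_{i>r}S_{ii}$ and $T=\sum_{i>\lfloor(1-\delta)m\rfloor}S_{ii}^2$. For any $\theta\ge\theta_0=K_0\sqrt{mT}/n$, set

$$\Psi=-n\theta^2(G-zI)^{-1},\qquad\zeta-4n\theta\le z\le\zeta-n\theta.\tag{6}$$

In both cases put $\lambda=\theta\sqrt{\log m/m}$. From $S_{ii}\le\omega s_i$ and (3),

$$\theta_0\le K_0\,\omega\sqrt{m/N_-}.\tag{7}$$

**Proposition 3.6.** There is an event $\Omega$ of probability at least $1-Ce^{-cm}$ with the following property. Fix parameters as in (5) or (6), with $d\lambda^2\le1$. There is a number $\gamma\in[c,C]$ such that (i) and (ii) hold for all candidates $A',A''$ within operator distance $\epsilon\theta$ of $A$.

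**(i)** On $\Omega$,

$$|\Psi(A')^\circ|_{\max}\le C\theta\,\mathcal T(A'),\qquad\|\Psi(A')-\Psi(A'')\|_2\le Cm\|A'-A''\|_2.$$

For tall data, the first bound also holds for $\|\cdot\|_\sharp$, and $Cm$ can be replaced by $C$ if $\theta\le\omega$.

**(ii)** Fix $A'$ and $x\ge1$. On $\Omega$, outside an event of probability $e^{-x}$, every symmetric $M$ with $\|M\|_2\le\kappa$ and $\|M\|_1\le2\kappa\sqrt d$ satisfies

$$|\langle\Psi(A')^\circ-\gamma D,M\rangle|\le C\Big(\lambda|M|_1+\epsilon\|D\|_F^2+\epsilon\|M\|_F^2+\frac{\theta^2x}{\epsilon m}\Big).\tag{8}$$

For tall data, moreover,

$$\Psi(A')^\circ=\gamma D+E_1+E_2,\qquad\|E_1\|_\sharp\le C\lambda,\qquad\|E_2\|\le C\big(\epsilon\|D\|+\theta\sqrt{x/m}\big),\tag{9}$$

where the last bound holds in both the operator and the Frobenius norm.

**Lemma 3.7.** For wide data assume $\nu\ge\log m$. With probability at least $1-m^{-3}$, we have $\mathcal T(A)\le C\sqrt{\log m/m}$.

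For the lower bound, we need a way to imitate a change in $A$ at small cost in relative entropy.

**Lemma 3.8.** Let $\|A-I\|_2\le c\min\{1,\sqrt{m/N_+}\}$. There is a random $n\times m$ matrix $Z'$ such that:

- the law of $Z'$ has relative entropy at most $CN_+m\|A-I\|_2^2$ with respect to the standard Gaussian law;
- the laws of $Z'^T(I+B)Z'$ and $X^TX$ are within total variation distance $Ce^{-cm}$.

### 3.2 Proof of Theorem 3.1

For $A'\in\mathcal A_d$, put $\Theta'=A'^{-1}$ and $\Delta=\Theta'-\Theta$. Then $D=A\Delta A'$. So $D$ and $\Delta$ have comparable operator and Frobenius norms, and

$$\langle D,\Delta\rangle\ge\kappa^{-2}\|\Delta\|_F^2,\qquad|\Delta|_1\le\sqrt{2md}\,\|\Delta\|_F.$$

We start at the scale $\theta=\theta_0\vee\omega$. We may assume $d\lambda^2\le1$ there. Otherwise the claims follow from (7) and $\|\Delta\|_F^2\le\kappa^2m$; under (4), this can happen only when $\theta=\theta_0$. By Lemma 3.7, we may also assume $\mathcal T(\hat A)\le C\sqrt{\log m/m}$. At each scale, fix any value of $a$ or $z$ allowed by (5) or (6).

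**Step 1: from the operator norm to the Frobenius norm.** Put $\sigma=\epsilon(\theta\wedge\omega)$ and $\mathcal B_\sigma=\{A'\in\mathcal A_d:\|D\|_2\le\sigma\}$. Recording the support of $\Delta$, and its entries to accuracy $\sigma m^{-5}$, gives a $C\sigma m^{-4}$-net of $\mathcal B_\sigma$ in Frobenius norm with at most $e^{Cmd\log m}$ points. Apply (8) at all of them, with $x$ a large multiple of $md\log m$.

Suppose $A'=\hat A$ lies in $\mathcal B_\sigma$. By (i), moving to the nearest net point changes $\Psi$ and $D$ by at most $C\theta\le C\lambda\sqrt{md}$ in Frobenius norm. Also $|\Psi(\hat A)^\circ|_{\max}\le C\lambda$. Taking $M=\Delta$ in (8) gives

$$c\|\Delta\|_F^2\le\gamma\langle D,\Delta\rangle\le C\big(\lambda\sqrt{md}\,\|\Delta\|_F+\epsilon\|\Delta\|_F^2+\epsilon^{-1}\theta^2d\log m\big).$$

For small $\epsilon$, this yields

$$\|\Delta\|_F^2\le C_\epsilon\,\theta^2d\log m.\tag{10}$$

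At the starting scale, $\mathcal B_\sigma=\mathcal A_d$. So (7) and (10) prove the first claim. They also prove the second when $\theta_0\ge\omega$, which includes all wide data.

**Step 2: halving the operator norm.** Assume tall data, (4), and $\theta_0\le\theta\le\omega$, so that $\sigma=\epsilon\theta$. Consider those $A'\in\mathcal B_\sigma$ that satisfy (10).

Call an index *heavy* if the corresponding column of $\Delta$ has Euclidean norm above $\epsilon\sigma/\sqrt{2d}$. There are at most $h=C_\epsilon d^2\log m$ heavy indices. The principal submatrix on the other indices has columns of $\ell_1$ norm at most $\epsilon\sigma$, so its operator norm is at most $\epsilon\sigma$.

Classify these $A'$ by the heavy set, the positions of the nonzero entries in heavy columns, and their values to accuracy $\epsilon\sigma/m$. There are at most $\exp(C_\epsilon d^3\log^2m)$ classes, each of operator diameter at most $C\epsilon\sigma$. Apply (9), with $x=\epsilon^4m$, to one member of each class. By (4), the total failure probability is at most $e^{-x/2}$.

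If $A'=\hat A$ belongs to one of the classes, then (9) and (i) give

$$\gamma D=F_1+F_2,\qquad\|F_1\|_\sharp\le C\lambda,\qquad\|F_2\|_2\le C\epsilon\sigma.$$

Let $u$ be a unit vector supported on the heavy set, and put $v=\Delta u$. Both $v$ and $\Theta'u$ are supported in one set of at most $2dh$ indices, and $D\Theta'u=Av$. Therefore

$$c\|v\|_2^2\le\gamma\,v^TD\Theta'u\le C\big(\lambda\sqrt{dh}+\epsilon\sigma\big)\|v\|_2\le C\epsilon\sigma\|v\|_2,$$

where the last step uses (4). The heavy columns of $\Delta$ thus have operator norm at most $C\epsilon\sigma$. Combining this with the bound on the remaining submatrix gives $\|D\|_2\le C\epsilon\sigma\le\sigma/2$.

**Step 3: iteration.** Alternate Steps 1 and 2 along $\theta=\omega,\omega/2,\omega/4,\dots$, and stop at the last scale that is at least $\theta_0$. There, (10) and (7) give the second claim. Since $\theta_0\ge c\omega\sqrt{m/n}$, there are at most $C\log n\le Cm$ scales. The failure probabilities sum to at most $m^{-2}$. ∎

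### 3.3 Proof of Theorem 3.2

Put $p=d-1$ and $q=\lfloor m/(2p)\rfloor\ge64$. Take two disjoint subsets of $[m]$, each consisting of $p$ groups of size $q$. Join each of the $p^2$ pairs of opposite groups by a perfect matching. This gives a $p$-regular bipartite graph with $\ell=p^2q\asymp md$ edges.

There are $(q!)^{p^2}\ge(q/e)^\ell$ such graphs. At most $2^\ell q^{\ell/2}$ of them share half or more of their edges with a given one. A greedy choice therefore gives $\exp(c\,md\log(m/d))$ graphs, any two of which differ in at least $\ell/2$ edges.

By [7, Theorem 5.3], a $p$-regular bipartite graph has a signed adjacency matrix $J$ with $\|J\|_2\le2\sqrt p$. For each chosen graph, set

$$\Theta=\alpha(I+hJ),\qquad\alpha=\frac{\operatorname{tr}(I+hJ)^{-1}}m,\qquad h=c_0\min\Big\{\frac1{\sqrt d},\sqrt{\frac{\log(m/d)}{N_+}}\Big\}.$$

For small $c_0$, we have $A\in\mathcal A_d$ and $\|A-I\|_2\le Ch\sqrt d$. Distinct choices of $\Theta$ are at squared Frobenius distance at least $c\,h^2md$.

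Lemma 3.8 applies because $d\log(m/d)\le m$. It gives relative entropies at most $Cc_0^2\,md\log(m/d)$. By Fano's inequality, any test that identifies the graph from $Z'$ has average error at least $3/4$.

Now replace $B$ by $OBO^T$, with $O$ Haar distributed. The data then have the law of $OX$. This law can be generated from $X^TX$ without knowing $A$, since two $n\times m$ matrices with the same Gram matrix differ by an orthogonal left factor. By Lemma 3.8, any test based on the data has average error at least $3/4-Ce^{-cm}>1/2$. Apply this to the test that selects the hypothesis nearest to $\hat\Theta$. ∎

### 3.4 Proof of Theorem 3.3 and Corollary 3.5

*Proof of Theorem 3.3.* We may assume $d\bar\lambda^2\le\epsilon^2$, since otherwise the claim is trivial. For tall data take $\theta=\bar\theta$. By (7), in both cases $\theta\ge\theta_0\vee\omega$ and $\lambda\le\bar\lambda$. So Proposition 3.6 covers every candidate.

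Sections 4.1 and 4.2 show that, on $\Omega$, we have $|\lambda_{\min}(G(I))-\zeta|\le n\theta/2$ for tall data and $\operatorname{tr}G(I)^+\asymp\beta/m$ for wide data. Thus the algorithm's $z$ or $a$ satisfies (6) or (5), and takes one of at most $C$ deterministic values. Then $\Phi$ is a positive multiple of $\Psi$. The multiple cancels in $\hat\Gamma$, so we take $\Phi=\Psi$.

The algorithm visits only candidates from a deterministic set of size $e^{Cmd\log m}$. We can therefore use (8) for all of them and all these parameter values, with $x=Cmd\log m$. Taking $M=J$ gives

$$|\hat g-\gamma|\le C(\bar\lambda+\epsilon+d\bar\lambda^2/\epsilon)\le C\epsilon.$$

Consequently, for all $M$ as in (8),

$$|\langle\hat\Gamma(A')-A,M\rangle|\le C\big(\bar\lambda|M|_1+\epsilon\|D\|_F^2+\epsilon\|M\|_F^2+md\bar\lambda^2/\epsilon\big).$$

The true $\Theta$ is feasible. For $M=\tilde\Theta-\Theta$, optimality and the strong convexity of $-\log\det$ give

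$$\frac{\|M\|_F^2}{2\kappa^2}\le|\langle\hat\Gamma(A')-A,M\rangle|+K'\bar\lambda\big(2\sqrt{md}\,\|M\|_F-|M|_1\big).$$

For large $K'$ and small $\epsilon$, it follows that $\|M\|_F^2\le C\epsilon\|D\|_F^2+C_\epsilon md\bar\lambda^2$.

Rounding adds at most $1$ to the Frobenius error. Truncation, clipping, inversion and rescaling each multiply it by at most $C$. Since $md\bar\lambda^2\ge1$, the next candidate satisfies

$$\|D_{\rm new}\|_F^2\le\tfrac12\|D\|_F^2+C_\epsilon md\bar\lambda^2.$$

Initially $\|D\|_F^2\le\kappa^2m$, and the theorem follows. The argument is unchanged if each convex program is solved only to additive accuracy $1$. ∎

*Proof of Corollary 3.5.* (a) If $r\le(1-\delta)m$, then $n/2\le N_r\le N_-\le N_+\le n$. If $r\ge(1+2\delta)m$, then (3) shows that $N_+$ and $N_0$ both have order $n^2/(n+rb^2)$.

(b) Let $k=\lfloor(n\wedge m)/2\rfloor$. Since $\sum_is_i\le2n\tau$, we have $\sum_{i>k}s_i^2\le(2n\tau)^2/(k+1)$. Hence $N_-\ge(n\wedge m)/(32\tau^2)$, and we use this value of $N$ in Theorem 3.3.

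For the lower bound, let $B$ have $r=n\wedge4m$ eigenvalues equal to $n\tau/r$ and the rest zero. If $n\le4m$, then $N_+\le n/\tau^2$. Otherwise (3) gives $N_+\le N_{2m}\le8m/\tau^2$. ∎

### 3.5 Related work and discussion

The closest results are those of [5, 8, 12, 16], all based on the corrected Gram matrix. The theorem in [16] covers subgaussian data and the operator norm, which are not treated here. In the Gaussian model, Theorems 3.1–3.3 remove all conditions on $B$, improve on the Gram matrix's sample size $N_0$ by an unbounded factor, and give a lower bound for each spectrum. Effective sample sizes of the form $N_0$ appear in Efron [4]. Hoff [6] uses invariance to study the limits of inference from one matrix with separable covariance.

Noise of low rank resembles latent confounding [2, 13]. The projection $\Pi$ is the RSVP estimator of Shah, Frot, Thanei and Meinshausen [13]. They allow deterministic loadings, and their bounds contain bias terms that grow with the number of factors. In (1) the loadings are isotropic. This is what lets us cancel the bias and reach rank $(1-\delta)m$.

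Several ideas are borrowed:

- Adding noise to correct for measurement error goes back to SIMEX [3].
- Rotation invariance serves as a null hypothesis in [9].
- The division of a spectrum into a head and a tail, together with a ridge that may be negative, follows Tsigler and Bartlett [14].
- The basic inequality for the graphical Lasso follows [11], and spectral side constraints are used in [5].
- The entropy formula in Section 4.4 is a finite-dimensional form of Ramer's change of variables [10].

## 4 Proofs of Proposition 3.6 and Lemmas 3.7 and 3.8

We first record four facts. Below, $Z$ is a standard Gaussian matrix with $m$ columns, and $\mathbb E_{\mathcal Z}$ denotes expectation conditional on $Z\in\mathcal Z$. For the standard Gaussian estimates see [15].

**Fact 1.** For diagonal $\Lambda\succeq0$, with probability at least $1-Ce^{-m}$,

$$\|\Lambda Z\|_2\le C(\|\Lambda\|_F+\sqrt m\|\Lambda\|_2),\qquad\|Z^T\Lambda Z-(\operatorname{tr}\Lambda)I\|_2\le C(\sqrt m\|\Lambda\|_F+m\|\Lambda\|_2).$$

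If $Z$ has $p$ rows and $|p-m|\ge cm$, its $(p\wedge m)$th singular value $\sigma_{\min}(Z)$ is at least $c'\sqrt m$ with probability at least $1-e^{-c'm}$.

**Fact 2.** Let $\mathcal Z$ have Gaussian measure at least $1/2$.

(a) With probability at least $1-e^{-x}$, $Z$ is within Frobenius distance $2\sqrt x$ of a point of $\mathcal Z$.

(b) Let $F$ be $L$-Lipschitz on $\mathcal Z$, with values in the symmetric $m\times m$ matrices. Then $\|F-\mathbb E_{\mathcal Z}F\|_\sharp\le CL\sqrt{\log m}$ on $\mathcal Z$, outside a set of measure $m^{-5}$.

Part (a) is Gaussian isoperimetry. For (b), extend $u^TFu$ to a Lipschitz function on the whole space and apply Gaussian concentration. Conditioning moves its mean by at most $\sqrt2L$. Then take a union bound, for each $q$, over $1/4$-nets of the $q$-sparse unit vectors, which have at most $(9m)^q$ points in total.

**Fact 3** ([1, Theorem 2.3]). Let $\xi$ be a centered random vector such that $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>y)\le2e^{-y^2/L^2}$ for all $y>0$ and all 1-Lipschitz $f$. For any matrix $\Lambda$, with probability at least $1-2e^{-x}$,

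$$|\xi^T\Lambda\xi-\mathbb E\,\xi^T\Lambda\xi|\le CL^2(\|\Lambda\|_F\sqrt x+\|\Lambda\|_2x).$$

**Fact 4.** Let the law of a pair $(L,R)$ of bounded random $m\times m$ matrices be invariant under simultaneous orthogonal conjugation. For every symmetric $D$ with trace zero, $\mathbb E(\operatorname{sym}LDR)^\circ=\gamma D$, where

$$\gamma=\frac{\mathbb E\big[\operatorname{tr}L\operatorname{tr}R+\operatorname{tr}(LR^T)-\frac2m\operatorname{tr}(LR)\big]}{(m-1)(m+2)}.$$

Indeed, this map commutes with orthogonal conjugation, so it is scalar on the trace-zero symmetric matrices. Taking its trace gives $\gamma$. The last two terms in the numerator total at most $2\|L\|_F\|R\|_F$ in absolute value.

**A common expansion.** Let $Y_D(Z)$ have rows $(S_{ii}I+D)^{1/2}z_i$, where the $z_i$ are the rows of $Z$. For each fixed candidate, $X(A')=Y_D(Z)$ for some standard Gaussian $Z$. The binomial series gives

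$$Y_D=S^{1/2}Z+S^{-1/2}U,\qquad U=\sum_{p\ge1}\binom{1/2}{p}S^{1-p}ZD^p,\tag{11}$$

$$Y_D^TY_D=Z^TSZ+\Xi,\qquad\Xi=Z^TU+U^TZ+U^TS^{-1}U.\tag{12}$$

The absolute values of the coefficients in (11) sum to $1$. The linear map $Z\mapsto S^{-1/2}Y_D(Z)$ is 2-Lipschitz. We write $\Psi(Y)$ for the value of $\Psi$ at $G=Y^TY$.

### 4.1 Proof of Proposition 3.6 for tall data

The subscript $\rm h$ denotes the first $r$ rows, and $\rm t$ denotes the others. Put $\eta=n\theta$. We have $m\le2n$, $n-r\ge cn$, and $\|S_{\rm t}\|_F+\sqrt m\|S_{\rm t}\|_2\le C\sqrt T$.

Let $P$ be the projection onto $\ker Z_{\rm h}$, and let $\mathcal Z$ be the set where

$$\|Z\|_2\le C\sqrt n,\qquad\|Z_{\rm h}\|_2\le C\sqrt m,\qquad\sigma_{\min}(Z_{\rm h})\ge2c_1\sqrt m,$$

$$\|Z_{\rm t}^TS_{\rm t}Z_{\rm t}-\zeta I\|_2\le n\theta_0/4,\qquad\|S_{\rm t}Z_{\rm t}\|_2\le C_1\sqrt T,\qquad\|Z_{\rm t}P\|_F^2\ge c\,nm.$$

This set is invariant under right rotations. It has probability at least $1-Ce^{-cm}$, by Fact 1 and because the last quantity is $\chi^2$ with $(n-r)(m-r)$ degrees of freedom.

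Call a matrix $Y$ *regular* if

$$\sigma_{\min}(S_{\rm h}^{-1/2}Y_{\rm h})\ge c_1\sqrt m,\quad\|Y_{\rm t}^TY_{\rm t}-\zeta I\|_2\le\eta/2,\quad\|S_{\rm t}^{1/2}Y_{\rm t}\|_2\le2C_1\sqrt T.\tag{13}$$

Since $\|D\|_2\le\epsilon(\theta\wedge\omega)$, equations (11) and (12) show that $Y_D(Z)$ is regular for all $Z\in\mathcal Z$.

**Step 1: a Lipschitz bound that ignores the head.** Let $Y$ be regular, and put $R=\eta(Y^TY-zI)^{-1}$, so that $\Psi=-\theta R$. The matrix $Y_{\rm t}^TY_{\rm t}-zI$ has spectrum in $[\eta/2,5\eta]$. Hence

$$\tfrac15P_{\ker Y_{\rm h}}\preceq R\preceq2I,\qquad|\lambda_{\min}(Y^TY)-\zeta|\le\eta/2.\tag{14}$$

Moreover, the matrix

$$(S_{\rm h}^{-1/2}Y_{\rm h})^T\,S_{\rm h}^{1/2}Y_{\rm h}R=\eta I-(Y_{\rm t}^TY_{\rm t}-zI)R$$

has operator norm at most $11\eta$. By (13), $\|S_{\rm h}^{1/2}Y_{\rm h}R\|_2\le C\eta/\sqrt m$, however large $S_{\rm h}$ is. The same bound holds for the tail, because $\sqrt T\le\eta/\sqrt m$.

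For two regular matrices, the resolvent identity reads

$$\Psi(Y)-\Psi(Y')=n^{-1}R\,\big[Y^T(Y-Y')+(Y-Y')^TY'\big]R'.\tag{15}$$

It follows that

$$\|\Psi(Y)-\Psi(Y')\|_F\le C\theta m^{-1/2}\|S^{-1/2}(Y-Y')\|_F.\tag{16}$$

**Step 2: the event $\Omega$ and part (i).** Let $\Omega$ be the event that $S^{-1/2}X(A)$ and $\tilde Z$ both lie in $\mathcal Z$, and that $\|X_{\rm t}^T\tilde Z_{\rm t}\|_2\le C\sqrt m\|X_{\rm t}\|_2$. The last condition has the required probability because $\tilde Z$ is independent of $X$.

On $\mathcal Z$ we have $\|S_{\rm t}^{1/2}Z_{\rm t}\|_2^2\le\|Z\|_2\|S_{\rm t}Z_{\rm t}\|_2\le C\sqrt{nT}$. So on $\Omega$, $\|X_{\rm t}\|_2\le C(nT)^{1/4}+C\sqrt{n\omega}$, and every candidate satisfies

$$\|X(A')_{\rm t}^T\tilde Z_{\rm t}\|_2\le Cn(\sqrt\theta+\sqrt\omega).\tag{17}$$

The perturbation bound for matrix square roots gives

$$X(A')-X(A'')=\tilde ZE,\qquad\|E\|_2\le\|A'-A''\|_2/\sqrt\omega.\tag{18}$$

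Take $A''=A$. By (17) and (18), the three quantities in (13) move by at most $C\epsilon\sqrt m$, $C\epsilon\eta$ and $\epsilon C_1\sqrt T$, respectively. Thus, on $\Omega$, every $X(A')$ with $\|D\|_2\le\epsilon\theta$ is regular.

For such $Y=X(A')$, we have $\|RY_{\rm h}^T\|_2^2\le\eta\|R\|_2\le2\eta$. With (17), this gives $\|RY^T\tilde Z\|_2\le Cn(\sqrt\theta+\sqrt\omega)$. Then (15) and (18) yield

$$\|\Psi(A')-\Psi(A'')\|_2\le C\big(1+\sqrt{\theta/\omega}\big)\|A'-A''\|_2.$$

This proves both continuity claims, since $\theta\le\sqrt m$.

Finally, $R$ is a decreasing function of $G$ with values in $(0,2]$. It is therefore a nonnegative combination of the projections $P_y$ with total weight at most $2$. Hence $\|\Psi^\circ\|_\sharp\le2\theta\,\mathcal T$, which completes (i).

**Step 3: the mean.** In this step $\|\cdot\|$ is either the operator or the Frobenius norm. On $\mathcal Z$, (11) and (12) give

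$$\|\Xi\|\le Cn\|D\|,\qquad\|\Xi-\operatorname{sym}(Z^TZD)\|\le C\epsilon n\|D\|.$$

Let $R_D$ and $R_0$ correspond to $Y_D$ and $Y_0$. Then $\Psi(Y_D)-\Psi(Y_0)=R_D\Xi R_0/n$, and $\|R_D-R_0\|_2\le C\|\Xi\|_2/\eta\le C\epsilon$. With $L=R_0Z^TZ/n$, we obtain

$$\|\Psi(Y_D)-\Psi(Y_0)-\operatorname{sym}(LDR_0)\|\le C\epsilon\|D\|.$$

By (14), $\operatorname{tr}R_0\ge cm$ and $\operatorname{tr}L\ge\|Z_{\rm t}P\|_F^2/(5n)\ge cm$. Both matrices have operator norm at most $C$. Fact 4 therefore gives a number $\gamma\in[c,C]$ that does not depend on $D$. By invariance, $\mathbb E_{\mathcal Z}\Psi(Y_0)^\circ=0$. Hence

$$\|\mathbb E_{\mathcal Z}\Psi(Y_D)^\circ-\gamma D\|\le C\epsilon\|D\|.$$

**Step 4: fluctuations.** By (16) and Fact 2(b), there is a set $\mathcal Z^*\subseteq\mathcal Z$ of measure at least $1/2$ on which

$$\|\Psi(Y_D)^\circ-\mathbb E_{\mathcal Z}\Psi(Y_D)^\circ\|_\sharp\le C\lambda.$$

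Write $X(A')=Y_D(Z)$. By Fact 2(a), outside an event of probability $e^{-x}$, there is $Z^*\in\mathcal Z^*$ with $\|Z-Z^*\|_F\le2\sqrt x$. On $\Omega$, both $Y_D(Z)$ and $Y_D(Z^*)$ are regular. By (16), their values of $\Psi$ differ by at most $C\theta\sqrt{x/m}$ in Frobenius norm.

Together with Step 3, this proves (9). Inequality (8) follows from (9) by Cauchy–Schwarz and the arithmetic-geometric mean inequality. ∎

### 4.2 Proof of Proposition 3.6 for wide data

Here $\theta^2/m=1/\nu$ and $\nu\ge d\log m$. Since $\beta^2\le m\nu$, we also have $am^2/\nu\le C\theta$.

Let $\mathcal Z$ be the set where all $n$ singular values of $Z$ lie in $[2c_1\sqrt m,C_1\sqrt m]$. Call $Y$ *regular* if those of $\bar Y=S^{-1/2}Y$ lie in $[c_1\sqrt m,2C_1\sqrt m]$. By (11), $Y_D(Z)$ is regular for $Z\in\mathcal Z$. Let $\Omega$ be the event that $S^{-1/2}X(A)$ and $\tilde Z$ both lie in $\mathcal Z$. By (18), every $X(A')$ is regular on $\Omega$.

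**Step 1: part (i).** For regular $Y$, put $H=\bar Y^T(\bar Y\bar Y^T)^{-1}$. Then

$$G^+=HS^{-1}H^T,\qquad\Pi=H\bar Y,\qquad\operatorname{tr}G^+\asymp\frac\beta m,\qquad\|G^+\|_F\asymp\frac{\sqrt\nu}m,\qquad\|G^+\|_2\le\frac Cm.\tag{19}$$

For two regular matrices, in either the operator or the Frobenius norm,

$$\|H-H'\|\le Cm^{-1}\|\bar Y-\bar Y'\|,\qquad\|\Pi-\Pi'\|\le Cm^{-1/2}\|\bar Y-\bar Y'\|.\tag{20}$$

The first bound in (i) follows from (19) and $\Pi=I-P_0$. The second follows from (18) and (20).

**Step 2: the mean.** Let $Z\in\mathcal Z$, and let $H$, $G^+$, $\Pi$ and $Q=I-\Pi$ refer to $Y_0(Z)$. The derivatives of $H$ and $\Pi$ in a direction $\dot Z$ are

$$\dot H=Q\dot Z^TH^TH-H\dot ZH,\qquad\dot\Pi=2\operatorname{sym}(H\dot ZQ).$$

Take $\dot Z=\frac12S^{-1}ZD$, and put $\chi=\|S^{-1}ZD\|_F$. By (11), the actual increment $S^{-1}U$ of $\bar Y$ satisfies

$$\|S^{-1}U\|_F\le\chi,\qquad\|S^{-1}U\|_2\le C\epsilon\sqrt m,\qquad\|S^{-1}U-\dot Z\|_F\le\epsilon\chi.$$

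A second-order expansion therefore gives

$$\|H_D-H\|_F\le\frac{C\chi}m,\qquad\|H_D-H-\dot H\|_F\le\frac{C\epsilon\chi}m,\qquad\|\Pi_D-\Pi-\dot\Pi\|_F\le\frac{C\epsilon\chi}{\sqrt m}.\tag{21}$$

With $L=HS^{-1}Z$, the first-order change in $\Psi$ is

$$\dot\Psi=\frac{m^2}\nu\operatorname{sym}\big(G^+LDQ-LDG^++aLDQ\big).$$

We have $\operatorname{tr}L=\beta$, $\|L\|_F\le C\sqrt\nu$, and $\operatorname{tr}(G^+L)=\operatorname{tr}(S^{-2}H^TH)\asymp\nu/m$. By Fact 4, $\mathbb E_{\mathcal Z}\dot\Psi^\circ=\gamma D$, where

$$\gamma=\frac{m^2}{\nu(m-1)(m+2)}\Big(\mathbb E_{\mathcal Z}\big[(m-n)\operatorname{tr}(G^+L)+\beta\{a(m-n)-\operatorname{tr}G^+\}\big]+O(\nu/\sqrt m)\Big).$$

The first term in the expectation has order $\nu$. For large $K_1$, the second lies between $0$ and $C\beta^2/m\le C\nu$. Thus $\gamma\in[c,C]$.

Replacing $M$ by $M^\circ$ in (8) only changes constants, so assume $\operatorname{tr}M=0$. By (21),

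$$|\langle\Psi(Y_D)-\Psi(Y_0)-\dot\Psi,M\rangle|\le C\Big(\frac{\epsilon m\chi}\nu\|MHS^{-1}\|_F+\frac{\chi^2}{\omega\nu}+\frac{\epsilon\chi}{\sqrt\nu}\|M\|_F\Big).$$

Now $\mathbb E_{\mathcal Z}\chi^2\le2\nu\|D\|_F^2$. By rotation invariance, $\mathbb E_{\mathcal Z}\|MHS^{-1}\|_F^2\le C\nu\|M\|_F^2/m^2$ and $\mathbb E_{\mathcal Z}\langle\Psi(Y_0),M\rangle=0$. Cauchy–Schwarz gives

$$|\langle\mathbb E_{\mathcal Z}\Psi(Y_D)-\gamma D,M\rangle|\le C\epsilon(\|D\|_F^2+\|M\|_F^2).\tag{22}$$

**Step 3: fluctuations.** On the symmetric set $\mathcal Z$, the map $Z\mapsto H_D$ is odd and $C/m$-Lipschitz. Extend it to the whole space by Kirszbraun's theorem and take the odd part. For each unit vector $u$, Fact 3 then applies to $\xi=H_D^Tu$ with constant $C/m$.

First use $\Lambda=S^{-1}$ and $x=C\log m$. This bounds the deviation of $(m^2/\nu)\,u^TG^+u$ from its mean by $C\lambda$. Conditioning on $\mathcal Z$ moves that mean by at most $C/\sqrt\nu$. The other part of $\Psi$, namely $(am^2/\nu)\Pi$, is $C/\sqrt\nu$-Lipschitz, so Fact 2(b) applies to it.

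Next use $\Lambda=S^{-2}$ and $x=C\nu$, with a net of the $\lfloor\lambda^{-2}\rfloor$-sparse unit vectors. This gives $\|S^{-1}H_D^Tu\|_2\le C\sqrt\nu/m$ for all such vectors. A general $u$ can be split into blocks of this size in decreasing order of magnitude.

Thus there is a set $\mathcal Z^*\subseteq\mathcal Z$ of measure at least $1/2$ on which, for all $u$,

$$|\Psi(Y_D)-\mathbb E_{\mathcal Z}\Psi(Y_D)|_{\max}\le C\lambda,\qquad\|S^{-1}H_D^Tu\|_2\le\frac{C\sqrt\nu}m\big(\|u\|_2+\lambda\|u\|_1\big).\tag{23}$$

As before, write $X(A')=Y_D(Z)$. Outside an event of probability $e^{-x}$, choose $Z^*\in\mathcal Z^*$ within distance $2\sqrt x$ of $Z$. Let $H^*$ correspond to $Y_D(Z^*)$. On $\Omega$, the corresponding matrix for $Y_D(Z)$ is within Frobenius distance $C\sqrt x/m$ of $H^*$, by (20).

Apply (23) to the columns of $M$. Since $\lambda\|M\|_1\le C$,

$$\|MH^*S^{-1}\|_F^2\le C\nu m^{-2}\big(\|M\|_F^2+\lambda|M|_1\big).$$

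Expanding $HS^{-1}H^T$ around $H^*$, and using (20) for $\Pi$, we get

$$|\langle\Psi(Y_D(Z))-\Psi(Y_D(Z^*)),M\rangle|\le C\sqrt{x/\nu}\,\big(\|M\|_F^2+\lambda|M|_1\big)^{1/2}+Cx/\nu.$$

Together with (22) and (23), this proves (8). ∎

### 4.3 Proof of Lemma 3.7

The matrix $G=G(A)$ has the same law as $OGO^T$, where $O$ is an independent Haar matrix. Condition on $G$. It has at most $m+1$ distinct projections $P_y$. Concentration on the sphere, with the nets of Fact 2(b), gives $\|OP_y^\circ O^T\|_\sharp\le C\sqrt{\log m/m}$ for each of them, with failure probability $m^{-5}$.

For wide data, Fact 3 for a uniform unit vector and polarization give, with failure probability $m^{-5}$,

$$|O(G^+)^\circ O^T|_{\max}\le Cm^{-1}\big(\|G^+\|_F\sqrt{\log m}+\|G^+\|_2\log m\big).$$

On $\Omega$, (19) gives $\|G^+\|_2/\|G^+\|_F\le C/\sqrt\nu\le C/\sqrt{\log m}$. The lemma follows. ∎

### 4.4 Proof of Lemma 3.8

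In this proof, $S=I+B$ and $D=A-I$. Then $X=Y_D(Z)$, and (11) and (12) still hold.

If $n\le\lceil(1+\delta)m\rceil$, take $Z'=S^{-1/2}X$. Its relative entropy is at most $\sum_is_i^{-2}\|D\|_F^2\le N_+m\|D\|_2^2$.

Otherwise, put

$$k=\lceil(1+\delta/2)m\rceil,\qquad\Lambda=\operatorname{diag}(s_i\wedge s_k),\qquad\Sigma=\operatorname{tr}\Lambda^2\ge ms_k^2.$$

By Cauchy–Schwarz and $k\le C(n-k)$,

$$\frac{n^2}\Sigma\le\frac k{s_k^2}+\frac{(n-k)^2}{\sum_{i>k}s_i^2}\le CN_k\le CN_+.$$

So $\rho=n\|D\|_2/\sqrt{m\Sigma}$ is below any prescribed constant, if the constant in the hypothesis is small. It suffices to achieve relative entropy $Cm^2\rho^2$.

**Step 1: a good set.** Let $M_0=Z^T\Lambda^2Z$. Let $\mathcal Z$ be the set where $\|Z\|_2\le C\sqrt n$ and $c\Sigma I\preceq M_0\preceq C\Sigma I$. This set has probability at least $1-Ce^{-cm}$.

Indeed, Fact 1 gives $\|M_0-\Sigma I\|_2\le Cs_k\sqrt{m\Sigma}$. This proves the upper bound, and also the lower bound when $\Sigma/(ms_k^2)$ exceeds a large constant. In the remaining case, the first $k$ rows alone give $M_0\succeq c\,ms_k^2I$. Here we use that $k$ exceeds $m$ by a constant factor.

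Say that a matrix function on $\mathcal Z$ has *order* $\alpha$ if its operator norm is at most $C\alpha$ and it is $C\alpha/\sqrt m$-Lipschitz. Orders multiply under matrix products. The functions $Z$, $U$, $\Xi$, $\Lambda Z$ and $M_0^{-1}$ have respective orders

$$\sqrt n,\qquad\sqrt n\|D\|_2,\qquad n\|D\|_2,\qquad\sqrt\Sigma,\qquad1/\Sigma.$$

**Step 2: matching the Gram matrix.** Put $V=S^{-1}\Lambda^2ZM_0^{-1}$, so that $Z^TSV=I$. The matrix

$$M=V^TSV=M_0^{-1}(\Lambda Z)^T(\Lambda^2S^{-1})(\Lambda Z)M_0^{-1}$$

has order $s_k/\Sigma$, so $M\Xi$ has order $\rho$. The series

$$F=\sum_{p\ge1}\binom{1/2}p\,\Xi(M\Xi)^{p-1}$$

therefore converges to a symmetric matrix of order $n\|D\|_2$. It solves $2F+FMF=\Xi$. Hence, on $\mathcal Z$,

$$(Z+VF)^TS(Z+VF)=Z^TSZ+\Xi=X^TX.\tag{24}$$

**Step 3: the entropy cost.** Write $VF=S^{-1}\Lambda V_1V_2$, where $V_1=\Lambda Z$ and $V_2=M_0^{-1}F$. The factor $V_2$ is $m\times m$ and has order $\rho\sqrt{m/\Sigma}$.

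Extend $V_1$ to all $Z$ as the Frobenius projection of $\Lambda Z$ onto the operator-norm ball of radius $C\sqrt\Sigma$. Extend $V_2$ by Kirszbraun's theorem, followed by projection onto the operator-norm ball of radius $C\rho\sqrt{m/\Sigma}$. These projections are contractions and do not change the values on $\mathcal Z$. The resulting map $v=S^{-1}\Lambda V_1V_2$ satisfies, everywhere,

$$\|v\|_F\le Cm\rho,\qquad\operatorname{Lip}(v)\le C\rho\le1/2.$$

Its Jacobian is almost everywhere a sum of two terms. The term that differentiates $V_1$ has squared Frobenius norm at most $m\Sigma\|V_2\|_2^2\le Cm^2\rho^2$. The term that differentiates $V_2$ has rank at most $m^2$ and operator norm at most $C\rho$. Hence $\|\nabla v\|_F^2\le Cm^2\rho^2$.

Set $Z'=Z+v(Z)$. This map is a bi-Lipschitz bijection. By change of variables and Gaussian integration by parts, the relative entropy of $Z'$ equals

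$$\mathbb E\big[\tfrac12\|v\|_F^2+\operatorname{tr}\nabla v-\log\det(I+\nabla v)\big]\le\mathbb E\big[\tfrac12\|v\|_F^2+\|\nabla v\|_F^2\big]\le Cm^2\rho^2.$$

The total variation bound follows from (24). ∎

## 5 Conclusion

From one Gaussian matrix with Kronecker sum covariance, $\Theta$ can be estimated as if roughly the $m$ noisiest directions of $B$ could be weighted individually. No estimator can do this for a constant factor more directions, even when the spectrum of $B$ is known. The upper bound needs no sparsity, eigengap or norm bound for $B$.

We have not determined the rate for spectra that fall steeply near index $m$, or whether a polynomial-time method attains $N_-$ when $N_-\gg m$. Bounds in the operator norm also remain open, as does the extension to subgaussian data, where exact rotation invariance is lost.
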